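# Distance-Preserving Mappings of the Space of Multidimensional Distribution Functions

Claude

*Autonomous unpublished manuscript*

Perturbations of a stochastic programming problem can be measured by the multidimensional Lévy metric on the space of $s$-dimensional distribution functions. In this paper we shall find all mappings of this space into itself which preserve the metric. Surjectivity is not assumed. It is enough that the mapping does not increase distances and preserves the maximal distance 1.

For $s=1$ these mappings form a large family, parametrized by a non-decreasing function. Some of them give every distribution a bounded density. For $s\ge2$ the only such mappings are permutations of the coordinates followed by a shift. We shall also show that no such mapping leads into a space of lower dimension.

## 1. INTRODUCTION

Kaňková [7] studies the stability of two-stage stochastic programs in the space $\mathscr F_s$ of $s$-dimensional distribution functions. She equips this space with the metric $d_s$, the multidimensional analogue of the Lévy metric. She then gives conditions under which the optimal value is continuous in $d_s$, and uses them to replace the true distribution by a step one.

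A distribution is often modified before the optimization: it may be smoothed, discretized or described by fewer parameters. It is natural to ask which modifications leave the size of every perturbation unchanged. In other words, which mappings preserve $d_s$?

The closest earlier result is due to Molnár [8]. He proved that the distance-preserving mappings of $\mathscr F_1$ *onto* itself are induced by shifts and reflections of the line. Surjective isometries are also known for the uniform metric on $\mathscr F_1$ [1] and for the Lévy–Prokhorov metric over a separable Banach space [4]. The latter metric differs from $d_s$, and for $s\ge2$ its isometries will turn out to be different too. For the Wasserstein metrics on the line, non-surjective mappings are treated in [5]. As far as we know, the metric $d_s$ has not been considered in this connection for $s\ge2$, nor without surjectivity for $s=1$.

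We shall settle both cases. For $s=1$ the answer is an explicit formula for quantile functions (Theorem 1), which contains Molnár's theorem. For $s\ge2$, every distance-preserving mapping of $\mathscr F_s$ into itself is induced by a permutation of the coordinates and a shift (Theorem 3). Surjectivity is thus automatic exactly when $s\ge2$.

Pairs at distance 1 are our main tool, as they are in [1], [4], [8]. There they serve to recognize the degenerate distributions, by an argument which needs surjectivity. We shall instead represent the mapping as a substitution in the argument of a function, in the spirit of Holsztyński's theorem on linear isometries [6]. Since linearity is not available, for $s\ge2$ we shall use a counting argument, the area formula and a theorem of Sierpiński.

## 2. AUXILIARY ASSERTIONS

Let $E_s$ be the $s$-dimensional real space with the maximum norm $\|\cdot\|$ and unit vectors $e_1,\dots,e_s$. Let $\bar E_s=[-\infty,+\infty]^s$, which is a compact space. The relations $y\le z$, $y<z$ and the minimum $y\wedge z$ are understood in every coordinate. For a number $h$ we write $z+h$ instead of $z+(h,\dots,h)$.

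The space $\mathscr F_s$ consists of the functions $G(z)=P\{\xi\le z\}$, where $\xi$ is a random vector in $E_s$. The same formula defines $G$ on $\bar E_s$. The distribution function of a constant vector $x$ is denoted by $\delta_x$. The metric is

$$d_s(G,H)=\inf\{h>0\mid G(z-h)-h\le H(z)\le G(z+h)+h\ \text{ for all } z\in E_s\}.\tag{1}$$

It is at most 1, and it is invariant under shifts and permutations of the coordinates. If $\xi,\eta$ are defined on one probability space and have distribution functions $G,H$, then (1) gives

$$P\{\|\xi-\eta\|>h\}\le h\ \Rightarrow\ d_s(G,H)\le h.\tag{2}$$

The next definition extends the classical description of the Lévy metric by oblique sections of the graphs.

**Definition 1.** Let $G$ be the distribution function of $\xi$. We put

$$\hat G(z)=\max\{p\in[0,1]\mid G(z-p)\ge p\},\qquad z\in\bar E_s .$$

By $b(G)\in(-\infty,+\infty]^s$ we denote the vector with coordinates $1+\operatorname{ess\,sup}\xi_i$.

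The function $p\mapsto G(z-p)$ is non-increasing and left-continuous, and its limit from the right is $P\{\xi<z-p\}$. Hence the maximum exists, and for every real $p$

$$\hat G(z)\ge p\Leftrightarrow G(z-p)\ge p,\qquad \hat G(z)\le p\Leftrightarrow P\{\xi<z-p\}\le p.\tag{3}$$

For example,

$$\hat\delta_x(z)=\min\{1,\ \max\{0,\ \min_i(z_i-x_i)\}\}.\tag{4}$$

**Lemma 1.** Let $G,H\in\mathscr F_s$ and $z,z'\in\bar E_s$. Then

1. $\hat G(z)=1\Leftrightarrow z\ge b(G)$, and $\hat G(z)=0\Leftrightarrow P\{\xi<z\}=0$;
2. $\hat G$ is continuous on $\bar E_s$, and $z\le z'+h$ with $h\ge0$ implies $\hat G(z)\le\hat G(z')+h$;
3. $d_s(G,H)=\max_{\bar E_s}|\hat G-\hat H|$, and $G\le H\Leftrightarrow\hat G\le\hat H$.

Proof. Assertion 1 is (3) with $p=1$ and $p=0$.

If $z\le z'+h$ and $p=\hat G(z)$, then $G(z'-(p-h))\ge G(z-p)\ge p-h$. Thus $\hat G(z')\ge p-h$.

Let now $z^n\to z$ and $\varepsilon>0$. Choose $M$ with $P\{\|\xi\|>M\}\le\varepsilon$. Comparing the events on the set $\{\|\xi\|\le M\}$, we get for large $n$ and all $p\in[0,1]$

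$$G(z^n-p)\le G(z-p+\varepsilon)+\varepsilon,\qquad G(z-p)\le G(z^n-p+\varepsilon)+\varepsilon .$$

By (3), $|\hat G(z^n)-\hat G(z)|\le\varepsilon$. This proves 2.

For 3 it now suffices to show, for $h\ge0$, that

$$G(y)\le H(y+h)+h\ \text{ on }E_s\quad\Leftrightarrow\quad \hat G\le\hat H+h\ \text{ on }E_s .$$

If the left side holds and $p=\hat G(z)$, then $p\le G(z-p)\le H(z-p+h)+h$, so $\hat H(z)\ge p-h$. If the right side holds and $p=G(y)$, then $\hat G(y+p)\ge p$. Hence $\hat H(y+p)\ge p-h$, which means $H(y+h)\ge p-h$. □

**Definition 2.** We write $A\prec B$ if $\hat A(z)=1$ and $\hat B(z)=0$ for some $z\in\bar E_s$.

By Lemma 1, $A\prec B$ is equivalent to $\hat B(b(A))=0$, and

$$d_s(A,B)=1\ \Leftrightarrow\ A\prec B\ \text{ or }\ B\prec A.\tag{5}$$

The pairs with $A\prec B$ form a closed set, because $\max(\hat A-\hat B)$ is a continuous function of $(A,B)$.

**Lemma 2.** Let $G\in\mathscr F_s$, $z\in E_s$ and $p=\hat G(z)$. Then there exist $A,B\in\mathscr F_s$ with

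$$\hat A(z)=1,\quad d_s(G,A)\le1-p,\qquad \hat B(z)=0,\quad d_s(G,B)\le p .$$

Proof. Let $A$ belong to $\xi\wedge(z-1)$. This vector differs from $\xi$ by more than $1-p$ only if $\xi\le z-p$ fails. By (3), that has probability at most $1-p$.

Let $B$ belong to $\xi+\lambda$, where $\lambda=\max\{0,\min_i(z_i-\xi_i)\}$. The inequality $\xi+\lambda<z$ never holds. Further, $P\{\lambda>p\}=P\{\xi<z-p\}\le p$. It remains to apply (2) and Lemma 1. □

We shall study mappings $\Phi:\mathscr F_s\to\mathscr F_t$ which satisfy the conditions

(i) $d_t(\Phi G,\Phi H)\le d_s(G,H)$ for all $G,H$,

(ii) $d_s(G,H)=1\Rightarrow d_t(\Phi G,\Phi H)=1$.

Every distance-preserving mapping satisfies them. We put

$$f_w(G)=\widehat{\Phi G}(w),\qquad w\in\bar E_t .$$

Under (i) we have $|f_w(G)-f_w(H)|\le d_s(G,H)$. Lemma 2 therefore gives, for $z\in E_s$ and $w\in\bar E_t$,

$$f_w(B)=0\text{ whenever }\hat B(z)=0\quad\Rightarrow\quad f_w(G)\le\hat G(z)\text{ for all }G,\tag{6}$$

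$$f_w(A)=1\text{ whenever }\hat A(z)=1\quad\Rightarrow\quad f_w(G)\ge\hat G(z)\text{ for all }G.\tag{7}$$

Let $\mathscr T$ be the set of non-decreasing functions of $E_1$ onto $E_1$ which are Lipschitz with constant 1.

**Lemma 3.** Let $\Phi$ map $\mathscr F_s$ into itself, let $D$ be dense in $E_s$, and let $\sigma:D\to E_s$ satisfy

$$f_{\sigma(z)}(G)=\hat G(z)\qquad\text{for all }z\in D,\ G\in\mathscr F_s,\tag{8}$$

$$z_i<z_i'\Rightarrow\sigma_i(z)<\sigma_i(z')\qquad\text{for all }z,z'\in D,\ i=1,\dots,s.\tag{9}$$

Then there exist $\tau_1,\dots,\tau_s\in\mathscr T$ such that, with $\tau(w)=(\tau_1(w_1),\dots,\tau_s(w_s))$,

$$f_w(G)=\hat G(\tau(w))\qquad\text{for all }w\in E_s,\ G\in\mathscr F_s.\tag{10}$$

Proof. Let $z,z'\in D$, $z_i<z_i'$ and $h=\sigma_i(z')-\sigma_i(z)$. Take $y,y'\in D$ with $z_i<y_i<y_i'<z_i'$ and with $y_l'<y_l$ for $l\ne i$. By (9), $\sigma(y')\le\sigma(y)+h$. By (8) and Lemma 1, $\hat G(y')\le\hat G(y)+h$ for every $G$.

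Choose $G=\delta_x$, where $x_i=y_i$ and $x_l=y_l'-1$ for $l\neq i$. Then (4) gives $\min\{1,y_i'-y_i\}\le h$, and in the limit $\min\{1,z_i'-z_i\}\le h$. Inserting intermediate points of $D$ if $z_i'-z_i>1$, we obtain

$$\sigma_i(z')-\sigma_i(z)\ge z_i'-z_i\qquad\text{whenever }z_i<z_i'.\tag{11}$$

Consequently $\tau_i(r)=\sup\{z_i\mid z\in D,\ \sigma_i(z)\le r\}$ is a finite non-decreasing function. From (9) we have, for $z\in D$,

$$\tau_i(\sigma_i(z))=z_i,\qquad z_i<\tau_i(r)\Rightarrow\sigma_i(z)<r,\qquad z_i>\tau_i(r)\Rightarrow\sigma_i(z)>r .$$

If $\tau_i(r)<z_i<z_i'<\tau_i(r')$, these relations and (11) give $z_i'-z_i<r'-r$. So $\tau_i$ is Lipschitz with constant 1. It is unbounded in both directions, and hence $\tau_i\in\mathscr T$.

Finally, let $z<\tau(w)<z'$ with $z,z'\in D$. Then $\sigma(z)<w<\sigma(z')$, so that $\hat G(z)\le f_w(G)\le\hat G(z')$. Continuity of $\hat G$ gives (10). □

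## 3. THE ONE-DIMENSIONAL CASE

For $G\in\mathscr F_1$ let $q_G(p)=\min\{y\mid G(y)\ge p\}$, $0<p<1$, be the quantile function. If $g:E_1\to E_1$ is non-decreasing and left-continuous, we define $\Phi_gG$ by

$$q_{\Phi_gG}(p)=q_G(p)+g\bigl(q_G(p)+p\bigr).\tag{12}$$

The right side is non-decreasing and left-continuous in $p$, so it is a quantile function.

Let $RG$ be the distribution function of $-\xi$. By (3), $\widehat{RG}(z)=1-\hat G(1-z)$. Thus $R$ preserves $d_1$ and reverses the relation $\prec$.

**Theorem 1.** For a mapping $\Phi:\mathscr F_1\to\mathscr F_1$ the following assertions are equivalent:

1. $\Phi$ satisfies (i), (ii);
2. $\Phi$ preserves the metric $d_1$;
3. $\Phi=\Phi_g$ or $\Phi=R\Phi_g$ for a non-decreasing left-continuous function $g$.

Proof. The relation

$$\tau(w)\ge z\ \Leftrightarrow\ w\ge z+g(z)\tag{13}$$

is a one-to-one correspondence between $\tau\in\mathscr T$ and the non-decreasing left-continuous functions $g$. Indeed, $z+g(z)$ is the least solution $w$ of $\tau(w)=z$. The Lipschitz condition on $\tau$ says exactly that this solution increases at least as fast as $z$.

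By (3), for $0<p<1$ we have $\hat G(z)\ge p\Leftrightarrow z\ge q_G(p)+p$. Together with (12) and (13) this gives

$$\widehat{\Phi_gG}=\hat G\circ\tau .$$

As $\tau$ is onto, Lemma 1 shows that 3 implies 2. Clearly 2 implies 1.

Assume 1. We first show that the set of pairs $A\prec B$ is connected. For such a pair $z=b(A)$ is finite, since $\hat B(+\infty)=1$. The pairs

$$\bigl((1-\lambda)A+\lambda\delta_{z-1},\ (1-\lambda)B+\lambda\delta_z\bigr),\qquad 0\le\lambda\le1,$$

stay in the set and lead to $(\delta_{z-1},\delta_z)$. The last pair depends continuously on $z$.

By (ii) and (5), each pair of this set satisfies $\Phi A\prec\Phi B$ or $\Phi B\prec\Phi A$. Both conditions are closed. They exclude each other, because the functions $\hat G$ are non-decreasing and $\bar E_1$ is linearly ordered. So one of them holds for all the pairs. Replacing $\Phi$ by $R\Phi$ if necessary, we may suppose that it is the first.

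For $z\in E_1$ put $\sigma(z)=\sup\{b(\Phi A)\mid\hat A(z)=1\}$. Then $f_{\sigma(z)}(A)=1$ whenever $\hat A(z)=1$. If $\hat B(z)=0$, then $f_{b(\Phi A)}(B)=0$ for all these $A$, and $f_{\sigma(z)}(B)=0$ by continuity. Now (6) and (7) give (8) with $D=E_1$.

The function $\sigma$ is finite, since $f_{+\infty}$ and $f_{-\infty}$ are constant. It is non-decreasing by definition, and one-to-one by (8) and (4). Lemma 3 yields $\widehat{\Phi G}=\hat G\circ\tau$ with $\tau\in\mathscr T$, that is, $\Phi=\Phi_g$. □

**Remark 1.** If $g$ is not constant, there are $w<w'<w+1$ with $\tau(w')-\tau(w)<w'-w$. Then $\hat\delta_w$ is not of the form $\hat G\circ\tau$. Hence $\Phi_g$ is onto only when it is a shift, which recovers the theorem of [8].

**Remark 2.** For $g(z)=\varepsilon z$ with $\varepsilon>0$, the new quantile function is $(1+\varepsilon)q_G(p)+\varepsilon p$. Every distribution is thus replaced by one with a density bounded by $1/\varepsilon$, and all distances stay exactly the same.

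## 4. PAIRS AT THE MAXIMAL DISTANCE

In higher dimensions $A\prec B$ and $B\prec A$ may hold together, so the connectedness argument fails. Nevertheless a stronger conclusion is true, whatever the dimension of the image space.

**Theorem 2.** Let $s\ge2$, $t\ge1$, and let $\Phi:\mathscr F_s\to\mathscr F_t$ satisfy (i), (ii). Then $A\prec B$ implies $\Phi A\prec\Phi B$.

The proof compares an exponential count with a polynomial one, an idea familiar from [10].

**Lemma 4.** Let $H_1,\dots,H_n\in\mathscr F_t$ and $\gamma>0$. Suppose that for every $S\subset\{1,\dots,n\}$ there is $w^S\in\bar E_t$ with

$$\hat H_j(w^S)=0\ \text{ for }j\in S,\qquad \hat H_j(w^S)\ge\gamma\ \text{ for }j\notin S .$$

Then $2^n\le(1+nt/\gamma)^t$.

Proof. Put $y^S=w^S-\gamma$. By (3), $H_j(y^S)=0$ for $j\in S$ and $H_j(y^S)\ge\gamma$ for $j\notin S$.

Let $m_i$ be the sum of the $i$-th marginal distribution functions of $H_1,\dots,H_n$. The marginals are non-decreasing, so for every $j$

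$$|H_j(y)-H_j(y')|\le\sum_{i=1}^t|m_i(y_i)-m_i(y_i')| .$$

Hence the $2^n$ points $(m_1(y_1^S),\dots,m_t(y_t^S))$ of the cube $[0,n]^t$ have mutual distances at least $\gamma/t$. A half-open cube of side $\gamma/t$ contains at most one of them, which gives the estimate. □

Proof of Theorem 2. The set $\mathscr O$ of pairs $(A,B)$ for which $\Phi A\prec\Phi B$ fails is open. Suppose that it contains a pair $A\prec B$, belonging to vectors $\xi,\eta$.

We replace $\xi$ by $\xi\wedge(M,\dots,M)$ with a large $M$. The pair stays in $\mathscr O$, the relation $A\prec B$ is kept, and $z=b(A)$ becomes finite. Almost surely $\xi\le z-1$, while $P\{\eta<z\}=0$.

Choose $\varepsilon\in(0,1)$ such that $\mathscr O$ contains all pairs $(A',B')$ with $d_s(A,A')\le\varepsilon$ and $d_s(B,B')\le\varepsilon$. For a natural number $n$ put

$$\gamma=\varepsilon/n,\qquad z^j=z+j\gamma(e_1-e_2),\qquad j=1,\dots,n .$$

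We define the following mixtures.

- $A_j$ gives the weight $\varepsilon$ to the point $z^j-1$, and the remaining weight to the distribution of $\xi+z^j-z$.
- $B_S$, for $S\subset\{1,\dots,n\}$, gives the weight $\gamma$ to each point $z^l-\gamma$ with $l\notin S$, and the remaining weight to the distribution of $\eta+\varepsilon$.

By (2), all pairs $(A_j,B_S)$ lie in $\mathscr O$. Put $w^S=b(\Phi B_S)$.

Let $j\in S$. We have $\hat A_j(z^j)=1$. Since $z^j\le z+\varepsilon$, the event $\eta+\varepsilon<z^j$ has probability zero. The first two coordinates show that $z^l-\gamma<z^j$ only for $l=j$. Thus $\hat B_S(z^j)=0$, and $A_j\prec B_S$. By (ii), (5) and the definition of $\mathscr O$, we get $\Phi B_S\prec\Phi A_j$. This means

$$f_{w^S}(A_j)=0 .$$

Let $j\notin S$. Then $A_j$ and $B_S$ have atoms of weight at least $\gamma$ at the points $z^j-1$ and $z^j-\gamma$, respectively. Coupling these atoms, we get $d_s(A_j,B_S)\le1-\gamma$ from (2). Therefore

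$$f_{w^S}(A_j)\ge f_{w^S}(B_S)-(1-\gamma)=\gamma .$$

Lemma 4 with $H_j=\Phi A_j$ gives $2^n\le(1+tn^2/\varepsilon)^t$. This is false for large $n$. □

**Corollary 1.** Under the assumptions of Theorem 2, for all $z\in E_s$ and $G\in\mathscr F_s$,

$$\hat G(z)=\max\{f_{b(\Phi A)}(G)\mid \hat A(z)=1\}.\tag{14}$$

In particular, $\Phi$ preserves all distances, and $\Phi G\le\Phi H$ implies $G\le H$.

Proof. Let $\hat A(z)=1$. By Theorem 2, $f_{b(\Phi A)}(B)=0$ whenever $\hat B(z)=0$. So $f_{b(\Phi A)}(G)\le\hat G(z)$ by (6). For the $A$ of Lemma 2 we also have $f_{b(\Phi A)}(G)\ge1-d_s(A,G)\ge\hat G(z)$. This proves (14).

The points $b(\Phi A)$ in (14) do not depend on $G$. The other two assertions therefore follow from Lemma 1 and (i). □

## 5. THE MULTIDIMENSIONAL CASE

**Theorem 3.** Let $s\ge2$, $1\le t\le s$, and let $\Phi:\mathscr F_s\to\mathscr F_t$ satisfy (i), (ii). Then $t=s$, and there exist a permutation matrix $\Pi$ and a vector $a\in E_s$ with the following property: if $G$ is the distribution function of $\xi$, then $\Phi G$ is the distribution function of $\Pi\xi+a$.

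The main difficulty is that the point $b(\Phi A)$ giving the maximum in (14) might depend on $G$. To exclude this we shall use two known theorems.

*The theorem of Rademacher and the area formula* [3, Chapter 3]. A Lipschitz mapping $F:E_s\to E_s$ is differentiable almost everywhere, and for every measurable set $M$

$$\int_M|\det F'(y)|\,dy=\int_{E_s}\operatorname{card}\bigl(M\cap F^{-1}(z)\bigr)\,dz .$$

*The theorem of Sierpiński* [9]. If $[0,1]$ is the union of at most countably many pairwise disjoint closed sets, then only one of them is non-empty.

**Lemma 5.** Let $t\le s$, $W\subset(-\infty,+\infty]^t$ and $\varepsilon>0$. Let $\kappa$ map $W$ onto $E_s$, and suppose that for $w,w'\in W$

$$w\le w'+h,\quad 0\le h<\varepsilon\quad\Rightarrow\quad\kappa(w)\le\kappa(w')+h .\tag{15}$$

Then $t=s$. For almost every $z\in E_s$, the set $\kappa^{-1}(z)$ is an at most countable subset of $E_s$ and contains no two distinct points with $w\le w'$.

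Proof. Divide $W$ into parts according to the set of infinite coordinates. On each part, (15) shows that $\kappa$ is a locally Lipschitz function of the finite coordinates. So a part with fewer than $s$ finite coordinates has an image of measure zero. As $\kappa$ is onto, we get $t=s$, and $\kappa^{-1}(z)\subset E_s$ for almost every $z$.

Cover $W\cap E_s$ by countably many open cubes $Q$ of side less than $\varepsilon$, each meeting $W$. For each cube define $F^Q:E_s\to E_s$ by

$$F^Q_i(y)=\sup_{u\in W\cap Q}\bigl[\kappa_i(u)-h(u,y)\bigr],\qquad h(u,y)=\max\{0,\ \max_j(u_j-y_j)\}.$$

This mapping is finite, because $\kappa$ is bounded on $W\cap Q$, and it is Lipschitz. We claim that

$$w\in W\cap Q,\ \ w'\in W,\ \ \kappa(w)=\kappa(w')=z,\ \ w\le y\le w'\quad\Rightarrow\quad F^Q(y)=z .\tag{16}$$

The choice $u=w$ gives $F^Q(y)\ge z$. For any $u\in W\cap Q$ we have $h(u,y)\le h(u,w)<\varepsilon$ and $u\le w'+h(u,y)$. So (15) gives the opposite inequality.

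Taking $w'=w$ in (16), we see that $F^Q=\kappa$ on $W\cap Q$. By the area formula with $M=Q$, the set $Q\cap\kappa^{-1}(z)$ is finite for almost every $z$. This proves the countability.

Let $N_Q$ be the set of points at which $F^Q$ has no derivative or a singular one. By the area formula, $F^Q(N_Q)$ has measure zero. Suppose that $\kappa^{-1}(z)$ contains distinct finite points $w\le w'$, and let $w\in Q$. By (16), $F^Q$ is constant on the segment from $w$ to $w'$. Hence $w\in N_Q$ and $z\in F^Q(N_Q)$. Such points $z$ therefore form a null set. □

The next lemma adapts the standard argument for the dimension of an ordered set, cf. [2].

**Lemma 6.** Let $D$ be dense in $E_s$, and let $\sigma:D\to E_s$ satisfy $z\le z'\Leftrightarrow\sigma(z)\le\sigma(z')$. Then (9) holds after a permutation of the components of $\sigma$.

Proof. We say that an index $j$ *separates* $(i,r)$ if $\sigma_j(z)<\sigma_j(z')$ for all $z,z'\in D$ with $z_i<r<z_i'$.

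Every $(i,r)$ is separated by some index. Otherwise, for each $j$ there are $x^j,y^j\in D$ with $x^j_i<r<y^j_i$ and $\sigma_j(y^j)\le\sigma_j(x^j)$. By density there are $x,y\in D$ with $x\ge x^j$ and $y\le y^j$ for all $j$, and with $x_i<r<y_i$. Then

$$\sigma_j(y)\le\sigma_j(y^j)\le\sigma_j(x^j)\le\sigma_j(x)\qquad\text{for all }j .$$

So $y\le x$, a contradiction.

One index $j$ cannot separate both $(i,r)$ and $(l,r')$ with $l\ne i$. Indeed, for $z,z'\in D$ with $z_i<r<z_i'$ and $z_l'<r'<z_l$ we would get $\sigma_j(z)<\sigma_j(z')<\sigma_j(z)$.

Let $J_i$ be the set of indices which separate $(i,r)$ for some $r$. The $s$ sets $J_i\subset\{1,\dots,s\}$ are non-empty and disjoint, so each has a single element. This element separates $(i,r)$ for every $r$. □

Proof of Theorem 3. Let $\mathscr C$ be the set of distribution functions with finitely many atoms, having rational coordinates and weights, which are concentrated on $\{y\mid y\le(-1,\dots,-1)\}$ and have an atom at $(-1,\dots,-1)$. This set is countable. By (2) it is dense in $\{A\mid\hat A(0)=1\}$.

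Fix $C\in\mathscr C$, and let $\varepsilon>0$ be the weight of its atom at $(-1,\dots,-1)$. For $z\in E_s$ and $0\le\lambda\le1$ put

$$A_{\lambda,z}=(1-\lambda)\,\delta_{z-1}+\lambda\, C(\cdot-z),\qquad w(\lambda,z)=b(\Phi A_{\lambda,z}).$$

Then $\hat A_{\lambda,z}(z)=1$, and $A_{\lambda,z}$ has an atom of weight at least $\varepsilon$ at $z-1$.

Let $w=w(\lambda,z)$ and $w'=w(\lambda',z')$, and suppose that $w\le w'+h$ with $0\le h<\varepsilon$. For $A=A_{\lambda,z}$, Lemma 1 and (14) give

$$1=f_w(A)\le f_{w'}(A)+h\le\hat A(z')+h .$$

By (3), $A(z'-1+h)\ge1-h>1-\varepsilon$. The atom $z-1$ must therefore lie in the orthant $\{y\mid y\le z'-1+h\}$. In other words, $z\le z'+h$.

The case $h=0$ shows that $\kappa(w(\lambda,z))=z$ correctly defines a mapping on the set $W$ of all points $w(\lambda,z)$. This mapping is onto $E_s$ and satisfies (15). By Lemma 5, $t=s$.

Let $z$ be a point for which the conclusion of Lemma 5 holds. For $w\in\kappa^{-1}(z)$ put

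$$L_w=\{\lambda\in[0,1]\mid f_w(A_{\lambda,z})=1\}=\{\lambda\in[0,1]\mid w(\lambda,z)\le w\}.$$

The first expression shows that $L_w$ is closed. Distinct points of $\kappa^{-1}(z)$ are not comparable, so the second gives $L_w=\{\lambda\mid w(\lambda,z)=w\}$. Thus the sets $L_w$ are disjoint, there are at most countably many of them, and they cover $[0,1]$. By the theorem of Sierpiński,

$$w(1,z)=w(0,z)=b(\Phi\delta_{z-1}).$$

We denote this finite point by $\sigma(z)$. It does not depend on $C$.

Since $\mathscr C$ is countable, there is a set $D\subset E_s$, with complement of measure zero, on which this holds for all $C\in\mathscr C$ at once. Let $z\in D$. The continuous function $f_{\sigma(z)}$ equals 1 on a dense subset of $\{A\mid\hat A(z)=1\}$, and hence on the whole set. From (7) and (14) we obtain (8).

For $z,z'\in D$, Lemma 1 and (8) now give

$$\sigma(z)\le\sigma(z')\ \Leftrightarrow\ f_{\sigma(z')}(\delta_{z-1})=1\ \Leftrightarrow\ \hat\delta_{z-1}(z')=1\ \Leftrightarrow\ z\le z'.$$

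By Lemma 6 we can compose $\Phi$ with a permutation of the coordinates so that (9) holds. Lemma 3 then yields the representation (10).

It remains to prove that $\tau$ is a shift. Let $w\in E_s$ and $z=\tau(w)$. Decreasing the first coordinate of $w$, we find $u$ with $\tau(u)=z-e_1$. Decreasing the second coordinate of $w$, we find $v$ with $\tau(v)=z-e_2$. Then $\tau(u\wedge v)=z-e_1-e_2$. Put

$$G=\tfrac12\,\delta_{z-e_1-1/2}+\tfrac12\,\delta_{z-e_2-1/2},\qquad H=\Phi G .$$

We have

$$\hat G(z-e_1)\ge\tfrac12,\qquad \hat G(z-e_2)\ge\tfrac12,\qquad \hat G(z-e_1-e_2)=0,\qquad b(G)=z+\tfrac12 .$$

By (10) and (3),

$$H(u-\tfrac12)\ge\tfrac12,\qquad H(v-\tfrac12)\ge\tfrac12,\qquad H((u\wedge v)-\tfrac12)=0 .$$

So the union of the orthants below $u-\frac12$ and $v-\frac12$ has probability 1 under $H$. Both lie below $w-\frac12$. Hence $H(w-\frac12)=1$, that is, $\hat H(w+\frac12)=1$. Using (10) once more, we get

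$$\tau(w+\tfrac12)\ge b(G)=\tau(w)+\tfrac12 .$$

Each function $r-\tau_i(r)$ is non-decreasing, and by the last inequality it does not increase on any interval of length $\frac12$. It is therefore a constant $a_i$. Now (10) reads $\widehat{\Phi G}(w)=\hat G(w-a)$ for every $G$. By Lemma 1, $\Phi G$ is the distribution function of $\xi+a$. Undoing the permutation completes the proof. □

**Remark 3.** Neither condition can be omitted. A constant mapping satisfies (i), and the mapping induced by $\xi\mapsto2\xi$ satisfies (ii).

**Remark 4.** The reflection $\xi\mapsto-\xi$ preserves $d_1$ and the Lévy–Prokhorov metric, but not $d_s$ for $s\ge2$. The distance of $\delta_0$ from $\frac12(\delta_{e_1}+\delta_{e_2})$ is 1, whereas its distance from $\frac12(\delta_{-e_1}+\delta_{-e_2})$ is $\frac12$.

## 6. TRANSFORMATIONS OF TWO-STAGE PROBLEMS

As in [7], write the optimal value of a two-stage problem as

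$$I(G)=\sup_{u\in U}\int\varphi(u,z)\,dG(z).$$

Here $\varphi(u,z)$ is the optimal value of the second stage. We suppose it to be bounded and continuous on $U\times E_s$.

Let $s=1$, and let $\varphi$ be Lipschitz in $z$ with a constant $L$ independent of $u$. The smoothing of Remark 2 moves the random parameter by at most $\varepsilon(1+|\xi|)$. Hence it changes $I(G)$ by at most $L\varepsilon(1+\mathsf E|\xi|)$, and it preserves the size of every perturbation.

For $s\ge2$ no such smoothing exists. If $\Phi:\mathscr F_s\to\mathscr F_s$ satisfies (i), (ii), then Theorem 3 gives

$$I(\Phi G)=\sup_{u\in U}\int\varphi(u,\Pi z+a)\,dG(z).$$

So the random parameters are only renumbered and shifted. In particular, consider a rule which makes every distribution function in $\mathscr F_s$ continuous, makes every one a step function, or lowers the number of parameters. Such a rule must either increase some distance or bring some pair at distance 1 closer together.

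The proofs use only degenerate distributions, finite mixtures and functions of given random vectors. Theorems 2 and 3 therefore remain valid for mappings defined only on the distributions with finitely many atoms, which are the ones used for approximate solution in [7].

We have not classified the mappings into $\mathscr F_t$ with $t>s$. For $s\ge2$ they obey Corollary 1, but they need not be induced by a transformation of the random vector. For example, let $c$ be any real function on $\mathscr F_s$ with Lipschitz constant 1. By (1), assigning to $G$ the distribution function of $(\xi,c(G))$ preserves all distances.
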